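# ONE INSERTED EXAMPLE RULES OUT MONOTONE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every classification algorithm can be modified so that more i.i.d. data never increases its expected error. The analysis of a backdoor defense based on self-expanding sets assumes more: that this remains true when an arbitrary fixed set is added to the training data. We ask which learners have this property. A single added example already excludes every learner that generalizes, because it forces the learning curve to be flat on every distribution. We then require monotonicity only for $k$ added examples and training sets of size at most $N$. For fixed $k\ge1$, the sample complexity of agnostic learning to constant accuracy becomes $\Theta(d+\min\{N,\log N+\log\Gamma\})$, where $d$ is the VC dimension of the class and $\Gamma$ is its approximate factorization norm. For a fixed class with finite $\Gamma$, it is $\Theta(\min\{k+\log N,\sqrt N\})$ over the whole range $1\le k\le N$.

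## 1 OVERVIEW

A learner is *monotone* if its expected error is nonincreasing in the sample size on every distribution. Many standard learners are not monotone (Loog et al., 2019), but in classification the defect can always be repaired with little loss of accuracy (Bousquet et al., 2022).

Training sets, however, may contain examples that do not come from the distribution of interest. To analyze a defense against such data, Anonymous (n.d.) defines the *expansion error* $\epsilon(S|T;\alpha)$. This is the expected error on $S$ after training on $T$ together with a random $\alpha$-fraction of $S$. Assumption 4.3(1) of that work takes it to be convex in $\alpha$ and zero at $\alpha=1$, **for all $S$ and $T$**. In particular, more data from $S$ never hurts on $S$, whatever else the training set contains. We ask whether any useful learner behaves this way, and at what cost.

**Results** No such learner exists, even if $T$ has at most one element (Theorem 4.1 and Corollary 4.2). With two elements, it does not help to exempt small samples or to compare only widely separated sample sizes (Theorem 4.3). Learning becomes possible if monotonicity is required only up to a finite horizon $N$. We determine its sample complexity up to constants in two regimes: for all classes when $|T|$ is bounded, and for all $|T|$ when the class is fixed (Corollary 6.1).

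**Techniques** The lower bounds follow the learner along a path from the true labels to pure label noise. Under pure noise, monotonicity forces the effect of an inserted example to persist up to the horizon. By symmetry, this effect is at most $1/\sqrt N$. A differential inequality then shows that $m$ examples are worth at most $2^m$ times as much as one.

The upper bound uses this exponential room. We build an accurate learner whose violations of monotonicity are exponentially small and vanish quadratically near pure noise. A faint kernel predictor absorbs these violations.

## 2 RELATED WORK

Devroye et al. (1996) asked whether a universally consistent rule can be monotone. Viering et al. (2020) and Mhammedi (2021) obtained relaxed forms of monotonicity, and Pestov (2021) answered the question positively. The closest work to ours is that of Bousquet et al. (2022), who make any classification algorithm monotone. Their result gives monotone learners with sample complexity $O(d)$ at constant accuracy. All of these works assume a purely i.i.d. sample. We show that their conclusion cannot survive one exception to that assumption.

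A second line of work studies correctly labeled insertions. Larsen et al. (2026) show that adaptive insertions make known optimal learners suboptimal. Johny (2026) studies learners whose error region can only shrink under such insertions. These works ask how inserted data affects error rates on realizable problems. We hold the inserted data fixed and ask whether further *genuine* data helps, on every distribution.

Our constructions borrow several ideas. Bousquet et al. (2022) pay for rare mistakes out of a deliberately withheld improvement. Subsampling is a standard way to limit the influence of an example (Dwork and Feldman, 2018). Removing low-degree Fourier terms to obtain a resilient function appears in Dachman-Soled et al. (2015). Filling a horizon with random coins goes back to Cover (1965), and we use random hyperplanes as in Goemans and Williamson (1995). The approximate factorization norm comes from communication complexity (Linial and Shraibman, 2009).

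## 3 BACKGROUND AND SETTING

We use labels in $\{\pm1\}$ and the zero-one loss. A learner $\mathcal A$ is a possibly randomized map from finite multisets of examples to classifiers on $X$. It therefore does not see the order of its data. This covers any algorithm that begins by shuffling.

Write $f_S(x)=\mathbb E[\mathcal A(S)(x)]\in[-1,1]$, which we assume is jointly measurable. Any $[-1,1]$-valued predictor can be realized by randomized rounding. The *advantage* of $f$ on a distribution $\mathcal D$ is $\nu(f)=\mathbb E_{\mathcal D}[yf(x)]$, and its risk is $(1-\nu(f))/2$.

### 3.1 Data and threat model

The adversary fixes a multiset $T$ before any data is drawn. Let $R_{\mathcal D}(n|T)$ be the expected risk on $\mathcal D$ of $\mathcal A(S\cup T)$ for $S\sim\mathcal D^n$. We write $R_{\mathcal D}(n)$ when $T=\emptyset$.

**Definition 3.1** (Monotonicity under insertions). *A learner is $(k,N)$-monotone if*
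$$R_{\mathcal D}(n+1|T)\le R_{\mathcal D}(n|T)$$
*for all $\mathcal D$, all $T$ with $|T|\le k$, and all $n\ge0$ with $n+|T|<N$.*

Ordinary monotonicity is the case $k=0$, $N=\infty$.

For $t\in[-1,1]$, let $\mathcal D_t$ be $\mathcal D$ with its label flipped independently with probability $(1-t)/2$. Thus $\mathcal D_1=\mathcal D$, and $\mathcal D_0$ is pure noise.

### 3.2 Learning objective

In statements about a class $H\subseteq\{\pm1\}^X$, we take $X$ countable to avoid measurability questions, and we assume that $H$ has VC dimension $d\ge1$. Fix an accuracy $\delta\in(0,1/2)$. All implicit constants may depend on $\delta$.

**Definition 3.2** (Sample complexity). *Let $m_H(k,N)$ be the least $m$ such that some $(k,N)$-monotone learner satisfies*
$$R_{\mathcal D}(n)\le\inf_{h\in H}\Pr_{\mathcal D}[h(x)\ne y]+\delta\qquad\text{for all }\mathcal D\text{ and all }n\ge m.$$

**Definition 3.3** (Approximate factorization norm). *For $\rho\in(0,1)$, let $\Gamma_\rho$ be the infimum of all $\Lambda\ge1$ for which there are Hilbert space vectors $\phi(x)$ and $w_h$ with*
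$$\|\phi(x)\|\le1,\qquad\|w_h\|\le\Lambda,\qquad|\langle w_h,\phi(x)\rangle-h(x)|\le\rho$$
*for all $x\in X$ and $h\in H$. Set $\Gamma=\Gamma_{1/2}$.*

## 4 LIMITS OF MONOTONE LEARNERS

All proofs are in Appendix A.

### 4.1 Impossibility without a horizon

**Theorem 4.1** (One insertion flattens every learning curve). *If $\mathcal A$ is $(1,N)$-monotone, then for every $\mathcal D$ and every $m\le N$,*
$$R_{\mathcal D}(0)-\frac{2^{m-1}}{\sqrt N}\le R_{\mathcal D}(m)\le R_{\mathcal D}(0).$$
*In particular, a $(1,\infty)$-monotone learner has $R_{\mathcal D}(m)=R_{\mathcal D}(0)$ for all $\mathcal D$ and $m$.*

The obstruction does not depend on giving one input two different labels. It therefore applies to interpolating learners and to the expansion error itself.

**Corollary 4.2** (Monotone expansion precludes generalization). *Let $X=\mathbb R^p$. Suppose that $\epsilon(S|T;\alpha)$ is nonincreasing in $\alpha$ whenever $|T|\le1$ and the inputs in $S\cup T$ are distinct. The subsampling may be with or without replacement. Then $R_{\mathcal D}(m)=R_{\mathcal D}(0)$ for every $m$ and every $\mathcal D$ with an atomless input marginal.*

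**Remark 1** A nonnegative convex function on $[0,1]$ that vanishes at $1$ is nonincreasing. So Assumption 4.3(1) of Anonymous (n.d.) implies the hypothesis of the corollary. Under sampling without replacement, a lookup table satisfies that assumption on sets with distinct inputs. The corollary says that no learner satisfying it generalizes any better.

One might hope to escape by ignoring small samples, or by asking only that *much* more data should help. Two insertions rule out both relaxations.

**Theorem 4.3** (With two insertions, every large increase can hurt). *Let $\mathcal A$ be any learner and let $m\ge2$. Suppose that $R_{\mathcal D}(m)+R_{\mathcal D_{-1}}(m)<1$, as happens when $\mathcal A$ beats chance on both $\mathcal D$ and its label reversal. Then for every sufficiently large $M$ there are $t\in[-1,1]$ and $T$ with $|T|=2$ such that*
$$R_{\mathcal D_t}(M-2|T)>R_{\mathcal D_t}(m-2|T).$$

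### 4.2 Lower bounds for a finite horizon

The proof of Theorem 4.1 bounds the value of $m$ examples by $2^m$ times the value of one. The value of one example is a positive semidefinite quadratic form in the distribution. An accurate learner must therefore supply a factorization of its class.

**Theorem 4.4** (The cost of a horizon). *For $1\le k\le N<\infty$,*
$$m_H(k,N)=\Omega\Big(d+\min\big\{N,\ \min\{k,\sqrt N\}+\log N+\log\Gamma\big\}\Big).$$
*If $\Gamma=\infty$, then $m_H(k,N)>N$.*

## 5 MONOTONE LEARNING UP TO A HORIZON

### 5.1 Few insertions

Suppose that $d$ and $\Gamma$ are finite, and set $\rho=\delta/6$. Lemma A.2 provides a factorization with error $\rho$ and norm $\Lambda$, where $\log\Lambda=O(\log(2\Gamma))$. Its approximants $\tilde h=\langle w_h,\phi(\cdot)\rangle$ take values in $[-1,1]$.

We use the VC inequality in the following form (see Boucheron et al., 2005, Section 3). There is a universal constant $C_0$ such that, for $n$ i.i.d. examples and any $\eta\in(0,1)$,
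$$\sup_{h\in H}\Big|\sum_{i\le n}\big(y_ih(x_i)-\nu(h)\big)\Big|\le C_0\sqrt{n(d+\ln(1/\eta))}\tag{1}$$
with probability at least $1-\eta$.

Write $\nu^*=\sup_{h\in H}\nu(h)$, and let ERM be a fixed empirical risk minimizer over $H$. By (1), there is $b=O(d)$ such that ERM on $b$ i.i.d. examples has expected advantage at least $\nu^*-\rho$ on every distribution. Define
$$\eta=\frac{\rho^3}{3N^2\Lambda^2},\qquad B=\Big\lceil\frac{4kb}{\rho}\Big\rceil,\qquad L=64C_0^2\Big(d+\ln\frac1\eta\Big)+16k,\qquad\tau_m=3\rho m+\sqrt{Lm}.$$
Choose an integer $r=O(k+\log(1/\eta))$ with
$$r\ge4k/\rho\qquad\text{and}\qquad(er/k)^k\,e^{-\rho^2r/8}\le\eta.\tag{2}$$
On $\{\pm1\}^r$, let $q(\sigma)=\mathbf 1[\sum_i\sigma_i\ge\rho r]$. Let $q^{\le k}$ be the part of its Fourier expansion of degree at most $k$.

**Algorithm 1** Gated Subsampling

*Input:* training set $S$. *Output:* a predictor with values in $[-1,1]$.

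1. Send each example independently and uniformly to one of three parts $S_1,S_2,S_3$, of sizes $m_1,m_2,m_3$.
2. *Predictor.* If $m_1\le B$, set $P=0$. Otherwise let $h$ be ERM on a uniformly random $b$-subset of $S_1$, and set $P=(1-B/m_1)\tilde h$.
3. *Gate.* Let $h'$ be ERM on $S_2$, and let $W=\sum_{(x,y)\in S_2}yh'(x)$. Set $G=1-\tau_{m_2}/W$ if $W>\tau_{m_2}$, and $G=0$ otherwise.
4. *Canceller.* If $m_3<r$, set $Q=0$. Otherwise take a uniformly random $r$-subset of $S_3$. Draw independent signs $\sigma_i$ with means $y_i\tilde h'(x_i)$, and set $Q=(q-q^{\le k})(\sigma)/(1+\eta)$.
5. Return
$$(1-\rho)\,G\,Q\,P(\cdot)+\frac{\rho}{\max\{N,|S|\}}\sum_{(x,y)\in S}y\,\langle\phi(x),\phi(\cdot)\rangle.$$

The predictor is monotone whenever some hypothesis has advantage above $3\rho$. On all other distributions, the gate is closed except with probability $\eta$. Even that probability is too large near pure noise, where the kernel term improves only quadratically in the signal. The canceller supplies the missing factor of the signal, and no $k$ examples can remove it.

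**Theorem 5.1** (Logarithmic overhead suffices). *Algorithm 1 is $(k,N)$-monotone, and it shows that*
$$m_H(k,N)=O(kd+\log N+\log\Gamma).$$

### 5.2 Arbitrarily many insertions

Here we use a factorization with error $1/2$ and norm at most $2\Gamma$. Set $\ell=\lceil8\pi^2\Gamma^2\ln(2/\delta)\rceil$.

**Algorithm 2** Padded Voting

*Input:* training set $S$. *Output:* a classifier.

1. Draw independent standard Gaussian linear functionals $Z_1,\dots,Z_\ell$ (isonormal processes). Partition $X$ into at most $2^\ell$ cells by the signs of the $Z_i(\phi(x))$.
2. In each cell, collect one vote from every example. The vote is its label if it lies in that cell, and a fair coin otherwise.
3. In each cell, add fair coins until there are $\max\{N,|S|\}$ votes. Predict their majority, breaking ties at random.

**Theorem 5.2** (Square-root overhead handles all insertions). *Algorithm 2 is $(N,N)$-monotone, and it shows that $m_H(k,N)\le2^{O(\Gamma^2)}\sqrt N$ for all $k\le N$.*

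## 6 EVALUATION OF THE BOUNDS

### 6.1 Results

A learner can always guess at random through size $N$ and run ERM afterward, so $m_H(k,N)\le N+O(d)$. Theorems 4.4 and 5.2 together show that finite $\Gamma$ implies finite $d$. Combining these observations with Theorems 4.4, 5.1 and 5.2 gives the following.

**Corollary 6.1** (Tight sample complexity).

*(a) For each fixed $k\ge1$, uniformly over all classes $H$ and all horizons $N\ge k$,*
$$m_H(k,N)=\Theta\big(d+\min\{N,\ \log N+\log\Gamma\}\big).$$

*(b) For each fixed $H$ with $\Gamma<\infty$, uniformly over $1\le k\le N$,*
$$m_H(k,N)=\Theta\big(\min\{k+\log N,\ \sqrt N\}\big).$$

Table 1: Sample complexity at constant accuracy, with monotonicity up to size $N$. The middle column follows from Bousquet et al. (2022).

| Class | No insertion | One insertion |
|---|---|---|
| All functions on $d$ points | $\Theta(d)$ | $\Theta(d+\log N)$ |
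| Thresholds on $v\ge4$ points | $\Theta(1)$ | $\Theta(\min\{N,\log N+\log\log v\})$ |
| Thresholds on $\mathbb Q$ | $\Theta(1)$ | more than $N$ |

The first row uses $\Gamma\le\sqrt d$. The other rows use $\Gamma=\Theta(\log v)$ for thresholds on $v$ points. The upper bound on $\Gamma$ comes from writing each threshold as a sum of dyadic intervals. The lower bound holds because the optimal margin of this class is $\Theta(1/\log v)$ (Forster et al., 2003).

### 6.2 Discussion

Our results concern exact monotonicity on all distributions. The violations we find may be very small, and they may occur only when the labels are nearly random. They show that the assumption of Anonymous (n.d.) must be restricted to particular datasets or allowed some slack. They say nothing against the empirical performance of that defense.

Two quantitative questions remain open. When $k$ and $d$ both grow, our upper bound contains $kd$, while our lower bound is additive in the two. The dependence on $\Gamma$ in Theorem 5.2 may also be far from optimal. We have not tried to optimize the dependence on $\delta$ or the running time.

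## 7 CONCLUSION

Monotonicity is nearly free for i.i.d. data, but it is incompatible with learning once one fixed example may be added. Over a finite horizon, a bounded number of insertions costs the logarithm of the horizon plus the logarithm of the approximate factorization norm. For a fixed class of finite norm, the cost grows linearly with further insertions until it reaches the square root of the horizon.

## REFERENCES

Anonymous. Defending against backdoor attacks using ensembles of weak learners. Manuscript under double-blind review, n.d.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. In *COLT*, 2022.

T. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory*, 1965.

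D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*, 2015.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

C. Dwork and V. Feldman. Privacy-preserving prediction. In *COLT*, 2018.

J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.

M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 1995.

J. S. Johny. When does more correct data hurt? Insertion-stability and the limits of dimension-based theory. arXiv:2608.14020, 2026.

K. G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

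N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.

M. Loog, T. Viering, and A. Mey. Minimizers of the empirical risk and risk monotonicity. In *NeurIPS*, 2019.

Z. Mhammedi. Risk monotonicity in statistical learning. In *NeurIPS*, 2021.

V. Pestov. A universally consistent learning rule with a universally monotone error. arXiv:2108.09733, 2021.

T. Viering, A. Mey, and M. Loog. Making learners (more) monotone. In *IDA*, 2020.

## A DEFERRED PROOFS

### A.1 Lower bounds

Fix a learner and a distribution $\mathcal D$, and let $\nu$ denote advantage on $\mathcal D$. For $\sigma\in\{\pm1\}^m$, define
$$g_m(\sigma)=\mathbb E\,\nu\big(f_{\{(x_i,\sigma_iy_i)\}_{i\le m}}\big),$$
where the $(x_i,y_i)$ are i.i.d. from $\mathcal D$. This function is symmetric and bounded by $1$. Its Fourier expansion and Parseval's identity give
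$$g_m=\sum_{i=0}^mc_{m,i}\,e_i,\qquad\sum_{i=0}^m\binom mi c_{m,i}^2\le1,\tag{3}$$
where $e_i$ is the $i$th elementary symmetric polynomial.

Use (3) to extend $g_m$ to $[-1,1]^m$. Then $g_m(s)$ is the expected advantage on $\mathcal D$ when the $i$th training example is drawn from $\mathcal D_{s_i}$. Write $t^{[n]}$ for $n$ copies of $t$.

**Lemma A.1.** *Let the learner be $(k,N)$-monotone, with $k\le N<\infty$. For $j\le k$, $j\le m\le M\le N$, $s\in[-1,1]^j$ and $t\in[-1,1]$,*
$$t\,\big[g_M(s,t^{[M-j]})-g_m(s,t^{[m-j]})\big]\ge0.\tag{4}$$
*For each $i\le k$, the coefficient $c_{m,i}$ has the same value $c_i$ for all $i\le m\le N$. Moreover, $\sum_{i\le k}\binom Ni c_i^2\le1$.*

*Proof.* Advantage on $\mathcal D_t$ equals $t\nu$. Apply monotonicity on $\mathcal D_t$ and average over $T\sim\mathcal D_{s_1}\times\dots\times\mathcal D_{s_j}$ to get (4).

The bracket in (4) is continuous in $t$, nonnegative for $t>0$, and nonpositive for $t<0$. It therefore vanishes at $t=0$. Comparing coefficients of $s_1\cdots s_j$ gives $c_{M,j}=c_{m,j}$. The last claim follows from (3) at size $N$. ∎

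*Proof of Theorem 4.1.* It suffices to treat finite $N$ and $m\ge1$. The upper bound is monotonicity with $T=\emptyset$. Inequality (4) between sizes $0$ and $1$ gives $c_1\ge0$, and Lemma A.1 gives $c_1\le N^{-1/2}$.

Let $u(t)=g_m(t^{[m]})$, so that $u(0)=c_0$. Since $g_m$ is symmetric and affine in each variable,
$$g_m(-1,t^{[m-1]})=u(t)-\frac{1+t}{m}\,u'(t).$$
For $t>0$, inequality (4) between sizes $1$ and $m$ shows that the left side is at least $g_1(-1)=c_0-c_1$. Hence $w=u-c_0+c_1$ satisfies
$$(1+t)\,w'(t)\le m\,w(t)\qquad(0<t\le1).$$
So $w(t)/(1+t)^m$ is nonincreasing on $[0,1]$. Since $w(0)=c_1$, we obtain
$$u(1)-c_0\le(2^m-1)\,c_1.\tag{5}$$
Finally, $R_{\mathcal D}(0)-R_{\mathcal D}(m)=(u(1)-c_0)/2$. ∎

*Proof of Corollary 4.2.* The preceding proof uses monotonicity only on the distributions $\mathcal D_t$, which share the input marginal of $\mathcal D$. Fix $t$, $n$ and $T$ with $|T|\le1$, and draw $S\sim\mathcal D_t^J$ for some $J>n$. Almost surely the inputs in $S\cup T$ are distinct, so
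$$\epsilon(S|T;(n+1)/J)\le\epsilon(S|T;n/J).$$
The right side averages over $n$ training indices and one test index. They are all distinct except with probability at most $(n+1)^2/J$, and distinct indices give i.i.d. examples. Thus its expectation tends to $R_{\mathcal D_t}(n|T)$ as $J\to\infty$. Likewise, the expectation of the left side tends to $R_{\mathcal D_t}(n+1|T)$. This is the required monotonicity. ∎

*Proof of Theorem 4.3.* The hypothesis says that $g_m(1^{[m]})>g_m((-1)^{[m]})$, so $g_m$ is not constant. Suppose that the conclusion fails for some $M>m$. Averaging over $T$ as above gives $t\,\Delta(s_1,s_2,t)\ge0$ on $[-1,1]^3$, where
$$\Delta(s_1,s_2,t)=g_M(s_1,s_2,t^{[M-2]})-g_m(s_1,s_2,t^{[m-2]}).$$
As before, $\Delta$ vanishes at $t=0$. Hence $c_{M,0}=c_{m,0}$ and $c_{M,1}=c_{m,1}$. If $c_{m,1}\ne0$, then (3) gives $M\le c_{m,1}^{-2}$, and the theorem follows.

Otherwise, let $j\ge2$ be least with $(c_{m,j},c_{M,j})\ne(0,0)$. Then $j\le m$, and
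$$\Delta=\sum_{i\ge j}\Big[\Delta_{i,0}\,t^i+(s_1+s_2)\Delta_{i,1}\,t^{i-1}+s_1s_2\,\Delta_{i,2}\,t^{i-2}\Big],$$
where $\Delta_{i,l}=\binom{M-2}{i-l}c_{M,i}-\binom{m-2}{i-l}c_{m,i}$, with $c_{m,i}=0$ for $i>m$.

Letting $t\downarrow0$ with $(s_1,s_2)=(\pm1,1)$ forces $\Delta_{j,2}=0$. Doing the same with $(s_1,s_2)=(\pm1,0)$ forces $\Delta_{j,1}=0$. The first equation lets us define
$$z=\binom{M-2}{j-2}c_{M,j}=\binom{m-2}{j-2}c_{m,j}.$$
The second then reads $(M-j)z=(m-j)z$. So $z=0$, which contradicts the choice of $j$. ∎

The next lemma is standard error reduction for factorizations.

**Lemma A.2.** *Let $\rho,\rho'\in(0,1)$ and $\Gamma_{\rho'}<\infty$. There is a factorization with error $\rho$, values in $[-1,1]$, and norm at most $(2\Gamma_{\rho'})^C$, where $C$ depends only on $\rho$ and $\rho'$.*

*Proof.* By the Weierstrass theorem, some polynomial $\sum_{i=0}^Ja_iz^i$ is within $\rho/2$ of $(1-\rho/2)\operatorname{sgn}z$ on $1-\rho'\le|z|\le1+\rho'$. Take a factorization with error $\rho'$ and norm at most $2\Gamma_{\rho'}$. Replace its vectors by $(J+1)^{-1/2}\bigoplus_i\phi(x)^{\otimes i}$ and $(J+1)^{1/2}\bigoplus_ia_iw_h^{\otimes i}$. ∎

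*Proof of Theorem 4.4.* Suppose that a $(k,N)$-monotone learner attains accuracy $\delta$ at size $m$. Consider a uniformly random labeling of a shattered set of size $d$, with uniform inputs. The test input is unseen with probability at least $1-m/d$, so $m\ge(1-2\delta)d$. In particular, $m\ge1$. If $m>N$ we are done, so assume $m\le N$.

*Dependence on $N$.* Choose $x$ on which two hypotheses disagree, and choose $y$ with $yf_\emptyset(x)\le0$. Let $\mathcal D$ be the point mass at $(x,y)$. In the notation above, $u(1)-c_0\ge1-2\delta$. By (5), $2^m\ge(1-2\delta)\sqrt N$, so $m=\Omega(\log N)$.

*Dependence on $k$.* Keep this $\mathcal D$ and suppose that $m\le k$. Lemma A.1 and Cauchy–Schwarz give
$$(1-2\delta)^2\le\Big(\sum_{i=1}^m\binom mi c_i\Big)^2\le\sum_{i=1}^m\frac{\binom mi^2}{\binom Ni}\le\sum_{i=1}^m\binom mi\Big(\frac mN\Big)^i\le e^{m^2/N}-1.$$
Hence either $m>k$ or $m=\Omega(\sqrt N)$.

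*Dependence on $\Gamma$.* Let $K(x,x')=\frac12\big(f_{\{(x,1)\}}(x')-f_{\{(x,-1)\}}(x')\big)$. Let $\lambda$ be a finitely supported signed measure on $X$ with $\|\lambda\|_1=1$. Let $\mathcal D$ put mass $|\lambda(x)|$ on $(x,\operatorname{sgn}\lambda(x))$. For this distribution, $\nu(f)=\lambda(f)$ and
$$0\le c_1=\sum_{x,x'}\lambda(x)\lambda(x')K(x,x').$$
The symmetric part of $K$ is therefore positive semidefinite. Since $|K|\le1$, it is the Gram matrix of vectors $\psi(x)$ of norm at most $1$. Writing $\psi(\lambda)=\sum_x\lambda(x)\psi(x)$, we have $c_1=\|\psi(\lambda)\|^2\le\|\psi(\lambda)\|$.

Accuracy and (5) now give, for each $h\in H$,
$$\lambda(h-f_\emptyset)\le2\delta\|\lambda\|_1+2^m\|\psi(\lambda)\|.$$
By homogeneity, this holds for every finitely supported $\lambda$. Apply the Hahn–Banach theorem to the subspace of pairs $(\lambda,\psi(\lambda))$, with the norm $(\lambda,z)\mapsto2\delta\|\lambda\|_1+2^m\|z\|$. We obtain
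$$h-f_\emptyset=\zeta_h+\langle w_h,\psi(\cdot)\rangle,\qquad\|\zeta_h\|_\infty\le2\delta,\quad\|w_h\|\le2^m.$$
The vectors $(f_\emptyset(x),\psi(x))/\sqrt2$ and $\sqrt2\,(1,w_h)$ show that $\Gamma_{2\delta}\le2^{m+1}$. By Lemma A.2, $\Gamma$ is finite and $\log\Gamma=O(m)$. Adding the four bounds proves the theorem. ∎

### A.2 Analysis of Algorithm 1

Fix $\mathcal D$ and $T$ with $|T|\le k$, and condition on the assignment of examples to parts. The three parts are then independent. Each consists of at most $k$ fixed examples together with i.i.d. examples from $\mathcal D$. Increasing the size of a part will mean adding one i.i.d. example.

Let $\mu=\mathbb E_{\mathcal D}[y\phi(x)]$. For every $h\in H$,
$$|\nu(\tilde h)|=|\langle w_h,\mu\rangle|\le\Lambda\|\mu\|.\tag{6}$$

**Lemma A.3** (Predictor). *Let $p(m)=\mathbb E\,\nu(P)$ when $m_1=m$. Then $|p(m)|\le\min\{1,\Lambda\|\mu\|\}$. If $\nu^*>3\rho$, then $p$ is nonnegative and nondecreasing, and $p(m)\ge(1-B/m)(\nu^*-5\rho/2)$ for $m\ge B$.*

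*Proof.* The first claim follows from (6). For $m\ge B$, write $p(m)=(1-B/m)a(m)$, where $a(m)=\mathbb E\,\nu(\tilde h)$. The random $b$-subset meets $T$ with probability at most $kb/m$. Hence
$$a(m)\ge\nu^*-2\rho-2kb/m\ge\nu^*-5\rho/2\ge\rho/2.$$

Couple the subsets at sizes $m$ and $m+1$ as follows: with probability $b/(m+1)$, replace a uniformly chosen member by the new example. Given the chosen indices, the expected advantage depends only on which fixed examples are included. This set changes with probability at most $kb/(m(m+1))$. Therefore
$$p(m+1)-p(m)=\frac{B\,a(m+1)}{m(m+1)}+\Big(1-\frac Bm\Big)\big(a(m+1)-a(m)\big)\ge\frac{B\rho/2-2kb}{m(m+1)}\ge0.$$
For $m\le B$ we have $p(m)=0$. ∎

**Lemma A.4** (Gate). *Let $G_m$ be the gate when $m_2=m$.*

*(a) $\Pr[G_m>0\text{ and }\nu(h')\le3\rho]\le\eta$.*

*(b) $\mathbb E\,G_{m+1}\ge\mathbb E\,G_m-\eta$.*

*(c) If $m\ge L/\rho^2$ and $\nu^*\ge7\rho$, then $\mathbb E\,G_m\ge(1-\eta)\big(1-\frac{4\rho}{\nu^*-\rho/4}\big)$.*

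*Proof.* If $m\le L$, then $G_m=0$ and there is nothing to prove. Otherwise put $\beta=\sqrt{L/m}$, so that $\tau_m=m(3\rho+\beta)$. Let $E$ be the event that
$$\sup_{h\in H}\Big|\sum_{S_2}yh(x)-m\nu(h)\Big|\le m\beta/4.$$
The fixed examples contribute at most $2k\le m\beta/8$ to this deviation. By (1), the others contribute at most $m\beta/8$ with probability at least $1-\eta$. So $\Pr[E]\ge1-\eta$.

On $E\cap\{G_m>0\}$, we have $\theta:=\nu(h')\ge W/m-\beta/4>3\rho$. This proves (a). Under the assumptions of (c), $\tau_m\le4\rho m$, and on $E$ we have $W\ge m(\nu^*-\rho/4)$. This proves (c).

Since gates lie in $[0,1]$, part (b) follows once we show that $\mathbb E[G_{m+1}\mid S_2]\ge G_m$ on $E\cap\{G_m>0\}$. On this event $W>\tau_m>L\ge16$. The new maximum is at least $W+\xi$, where $\xi=yh'(x)$ for the new example is a sign with mean $\theta$. Thus
$$\mathbb E[G_{m+1}\mid S_2]\ge1-\tau_{m+1}\,\mathbb E\frac1{W+\xi}=1-\frac{\tau_{m+1}}{W}\cdot\frac{1-\theta/W}{1-W^{-2}}.$$
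Put $\kappa=\beta/(4\tau_m)$ and $z=1/m-2\kappa\ge0$. From $\tau_{m+1}-\tau_m\le3\rho+\beta/2$ we get $\tau_{m+1}/\tau_m\le1+z$. Also $\theta/W\ge1/m-\kappa=z+\kappa$. Hence
$$\frac{\tau_{m+1}}{\tau_m}\Big(1-\frac\theta W\Big)\le(1+z)(1-z-\kappa)\le1-\kappa\le1-W^{-2}.$$
The last step uses $\kappa W^2\ge\beta\tau_m/4\ge L/4\ge1$. So the conditional expectation is at least $1-\tau_m/W=G_m$. ∎

**Lemma A.5** (Canceller). *We have $|Q|\le1$. Suppose that $m_3\ge r$, and let $\bar Q=\mathbb E[Q\mid S_2]$. Then $|\bar Q|\le r\,|\nu(\tilde h')|$. If $\nu(h')>3\rho$, then $\bar Q\ge1-3\eta$.*

*Proof.* Each Fourier coefficient of $q$ has magnitude at most the mean of $q$ under uniform signs. By Hoeffding's inequality, that mean is at most $e^{-\rho^2r/2}$. There are at most $(er/k)^k$ coefficients of degree at most $k$. So (2) gives $\|q^{\le k}\|_\infty\le\eta$, and $|Q|\le1$.

Condition also on the indices of the $r$-subset. The signs are independent, and those from i.i.d. examples have mean $\theta=\nu(\tilde h')$. Every monomial of $Q$ has degree greater than $k$, so it contains such a sign. The conditional mean of $Q$, as a polynomial in $\theta$, therefore vanishes at $\theta=0$. A multi-affine function bounded by $1$ on the cube has partial derivatives bounded by $1$. This gives $|\bar Q|\le r|\theta|$.

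If $\nu(h')>3\rho$, then $\theta\ge2\rho$. The sum of the signs then has mean at least $2\rho r-2k\ge3\rho r/2$. By Hoeffding's inequality and (2), $q=1$ with probability at least $1-\eta$. Hence $\bar Q\ge(1-2\eta)/(1+\eta)\ge1-3\eta$. ∎

*Proof of Theorem 5.1.* Within the horizon, a new i.i.d. example raises the expected advantage of the kernel term by exactly $\rho\|\mu\|^2/N$. Given the assignment to parts, the expected advantage of $GQP$ is
$$V=p(m_1)\,\mathbb E[GQ].$$
For monotonicity, it suffices to show that $V$ falls by at most $\rho\|\mu\|^2/N$ when any one part grows.

*Case 1: $\nu^*\le3\rho$.* Lemma A.4(a) gives $\Pr[G>0]\le\eta$. Within the horizon, $Q\ne0$ requires $r\le N$. Lemmas A.3 and A.5, together with (6), then give
$$|V|\le\Lambda\|\mu\|\cdot\eta\cdot N\Lambda\|\mu\|=\frac{\rho^3\|\mu\|^2}{3N}.$$
This holds both before and after the step, so $V$ falls by at most $\rho\|\mu\|^2/N$.

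*Case 2: $\nu^*>3\rho$.* By (6), $\|\mu\|\ge2\rho/\Lambda$, so $\rho\|\mu\|^2/N\ge12\eta$. Let
$$V'=p(m_1)\cdot\mathbb E\,G_{m_2}\cdot\mathbf 1[m_3\ge r].$$
Lemmas A.4(a) and A.5 give $|V-V'|\le2\eta+3\eta=5\eta$. By Lemmas A.3 and A.4(b), $V'$ is nonnegative and falls by at most $\eta$ when a part grows. So $V$ falls by at most $11\eta$.

*Accuracy.* Let $T=\emptyset$ and $n\ge6m_0$, where
$$m_0=\max\{B/\rho,\ L/\rho^2,\ r\}=O(kd+\log N+\log\Gamma).$$
All three parts have size at least $m_0$, except with probability at most $3e^{-n/18}\le\rho$. We claim that $V\ge\nu^*-8\rho$ for every such assignment.

If $\nu^*\le3\rho$, then $V\ge-\Pr[G>0]\ge-\eta$. If $3\rho<\nu^*<7\rho$, then $V\ge V'-5\eta\ge-5\eta$. In both cases the claim holds. If $\nu^*\ge7\rho$, then Lemmas A.3 and A.4(c) give
$$V\ge(1-\rho)(1-\eta)(\nu^*-13\rho/2)-5\eta\ge\nu^*-8\rho.$$

The exceptional assignments cost at most $2\rho$, and the factor $1-\rho$ costs at most $\rho$. The kernel term has nonnegative expected advantage. So the total is at least $\nu^*-11\rho$, and the excess risk is at most $11\rho/2<\delta$. ∎

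### A.3 Analysis of Algorithm 2

*Proof of Theorem 5.2.* Condition on the partition. For a cell $C$, let $\mu_C=\mathbb E_{\mathcal D}[y\,\mathbf 1[x\in C]]$, and let $a_C$ be the expected prediction on $C$. The expected advantage is $\sum_C\mu_Ca_C$.

Within the horizon, a new i.i.d. example replaces one fair coin in cell $C$ by a vote with mean $\mu_C$, independent of the other votes in that cell. Majority is nondecreasing in each vote. So $a_C$ changes by a nonnegative multiple of $\mu_C$, whatever $T$ is. This proves $(N,N)$-monotonicity.

For accuracy, fix $h\in H$ and $x\in X$. The cosine of the angle between $w_h$ and $h(x)\phi(x)$ is at least $1/(4\Gamma)$. By the arcsine formula for Gaussian signs,
$$\mathbb E\big[h(x)\operatorname{sgn}Z_i(w_h)\operatorname{sgn}Z_i(\phi(x))\big]\ge\frac2\pi\arcsin\frac1{4\Gamma}\ge\frac1{2\pi\Gamma}.$$
The majority over $i$ of $\operatorname{sgn}Z_i(w_h)\operatorname{sgn}Z_i(\phi(x))$ is constant on cells. By Hoeffding's inequality and the choice of $\ell$, it differs from $h(x)$ with probability at most $\delta/2$. So the best cellwise constant classifier has expected risk at most that of $h$ plus $\delta/2$.

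Now take $T=\emptyset$ and $n$ i.i.d. examples, and put $N'=\max\{N,n\}$. The $N'$ votes in cell $C$ are independent, and their sum has mean $n\mu_C$. By Hoeffding's inequality, the excess risk over the best cellwise constant classifier is at most
$$\sum_C|\mu_C|\,e^{-n^2\mu_C^2/(2N')}\le\frac{2^\ell\sqrt{N'}}{n}.$$
This is at most $\delta/2$ whenever $n\ge(2^{\ell+1}/\delta)^2\sqrt N$. ∎
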